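# Differential Effects of Many Treatments: Identification Without the Rasch Model or an Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $K$ binary treatments that are independent given a scalar unmeasured confounder and act additively on a bounded outcome. The propensities and the outcome regression are unknown monotone functions of the confounder, and every treatment may affect the outcome. Wherever the true propensities are smooth and informative, we show that the data determine all suitably weighted differential effects up to a total error of order $K^{-1/2}$. The remaining direction, the joint effect of the treatments, is in general not identified. When effects are constant, it too is determined to order $K^{-1/2}$, unless assignment is close to a two-parameter logistic model. Under that model it can remain unidentified for every $K$. We also give an estimator of the whole effect vector and prove that its rate is nearly minimax.

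## 1 Introduction

### 1.1 Background: Differential Effects and Generic Bias

A generic bias is an unmeasured disposition that promotes several treatments at once. Rosenbaum (2006) showed that under the Rasch model it cancels when one treatment is compared with another. This leaves two difficulties. The Rasch model is restrictive, and the comparison reveals only a difference of effects.

Chen, Zhang, Wang and Small (2023) asked what differential effects can teach us outside the Rasch model. They bracket an average treatment effect under monotonicity and two further assumptions. The second treatment must have no effect on the outcome, or an effect of suitable sign. It must also respond to the confounder more strongly than the first treatment does.

We ask what is identified when both further assumptions are dropped and many second treatments are recorded.

### 1.2 Motivating Example: the Joint Effect of Many Risky Behaviors

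Chen et al. study smoking and blood cadmium, with a taste for risk as the confounder. To assess their assumptions they fit a two-parameter logistic model to four behaviors. A health survey records many more. Some of them, such as diet, may affect cadmium directly, so an exclusion restriction becomes less credible as the list grows.

It is tempting to expect that a long list solves the problem by measuring the confounder. But $K$ binary indicators measure it only to order $K^{-1/2}$. Adjustment then typically leaves a bias of order $1/K$ in each effect. These biases share a sign, so they add up to a constant in the joint effect of changing all the behaviors together.

### 1.3 Our Contribution: Identification via Local Differential Effects

The *discrimination* of a treatment at a level $u$ of the confounder is the slope of its log odds at $u$. A *local differential effect* is the effect, at level $u$, of exchanging treatments for others with the same total discrimination. We prove the following.

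1. Local differential effects are determined up to a total error of order $K^{-1/2}$ (Theorem 1). The bound covers every monotone model that fits the data, however irregular, and involves no sensitivity parameter. The remaining direction is not identified (Theorem 2).
2. If effects are constant, different levels of $u$ leave different directions open, and together they determine every effect. The directions all coincide exactly when assignment is two-parameter logistic (Theorem 3). Thus the logistic link is the only one for which identification fails (Corollary 2).
3. Constant effects can be estimated with total error $O(K/\sqrt n+K^{-1/2})$. The first term is unavoidable even without confounding. The exponent in the second is optimal for sample sizes polynomial in $K$ (Theorem 4).

Relative to Chen et al., we add independence of the treatments given the confounder, which their working model also has. We also assume that the treatments do not interact with one another.

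### 1.4 Related Work and Outline

Wang and Blei (2019) proposed inferring a shared confounder from many treatments. Their identification results take it to be an exact function of the treatments, and D'Amour (2019) showed that unrestricted nonparametric identification is impossible. Positive results use auxiliary variables or null treatments (Miao et al., 2023), parametric models (Kong et al., 2022), a categorical confounder (Saha et al., 2026), or separate proxies (Feng, 2020). Grimmer et al. (2023) show that ordinary regression becomes unbiased for individual coefficients as treatments accumulate, which does not control the sum of the biases. We know of no earlier result that determines the joint effect of binary treatments under a continuous confounder and unknown monotone propensities.

Several of our tools have precedents. Proposition 1 is an omitted variable bound in the manner of Cinelli and Hazlett (2020), and a distribution-free relative of the regions of Zheng et al. (2021). Covariances within score groups are standard in item response theory (Holland and Rosenbaum, 1986). Feng (2020) matches on some proxies and fits a local factor model to the rest, as our estimator does. Lemma 2 is related to asymptotic identifiability of response curves (Douglas, 2001; He, 2023), and it uses likelihood ratio ordering, as do Zhang and Lee (2024). Combining subpopulations with different bias directions recalls Rigobon (2003).

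Section 2 gives the assumptions and Section 3 the main results. Section 4 applies them to link functions, and Section 5 concludes. Proofs are in the supplementary material.

## 2 Settings and Preliminary Assumptions

Let $Z\in\{0,1\}^K$ be the treatments, $Y(z)\in[0,1]$ the potential outcomes, and $Y=Y(Z)$. Observed covariates are held fixed throughout. The unmeasured confounder $U$ is real valued. After a randomized quantile transform, we may take it to be uniform on $(0,1)$.

**Assumption 1 (Unconfoundedness).** $\{Y(z)\}_z\perp Z\mid U$.

**Assumption 2 (Local Independence).** Given $U=u$, the $Z_j$ are independent, with means $p_j(u)$.

**Assumption 3 (Additivity).** $\mu(z,u):=\mathbb E[Y(z)\mid U=u]=m(u)+\tau(u)^\top z$.

**Assumption 4 (Monotonicity).** Each $p_j$ is non-decreasing. The function $\mu(z,\cdot)$ is monotone, in the same direction for all $z$.

A *model* is a distribution satisfying Assumptions 1–4. It is *compatible* if it gives $(Y,Z)$ the same law as the true model. Tildes mark the quantities of a compatible model. A model has *constant effects* if $\tau$ does not depend on $u$. Since outcomes lie in $[0,1]$, we always have $\|\tau(u)\|_1\le1$.

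The last assumption concerns the true propensities only. Compatible models need not satisfy it. Divide the treatments into blocks $B_1,B_2,B_3$ whose sizes differ by at most one.

**Assumption 5 (Local Regularity).** There are an interval $J=[\underline u,\overline u]$ of positive length and a constant $L\ge2$ with $[\underline u-1/L,\overline u+1/L]\subset(0,1)$. On this larger interval, each $p_j$ is twice continuously differentiable and
$$
\tfrac1L\le p_j\le1-\tfrac1L,\qquad p_j'\le L,\qquad |p_j''|\le L,\qquad \frac1{|B_k|}\sum_{j\in B_k}p_j'\ge\frac1L\quad(k=1,2,3).
$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $J$ and $L$.

## 3 Identification of Treatment Effects

### 3.1 Bounds on Treatment Effects

We begin with a bound for one stratum. Split the treatments into sets $A$ and $B$, and let $S$ be an event of positive probability determined by $Z_B$. Write $\bar m,\bar\tau,\bar p_A$ for the means of $m(U),\tau(U),p_A(U)$ given $S$. Put
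$$
\delta^2=\mathbb E\big[\|p_A(U)-\bar p_A\|_\infty^2\mid S\big],\qquad
\gamma^2=\mathbb E\big[\{|m(U)-\bar m|+\|\tau(U)-\bar\tau\|_1\}^2\mid S\big].
$$
Let $\Sigma^\circ$ be the observable matrix $\mathrm{Cov}(Z_A\mid S)$ with its diagonal set to zero.

**Proposition 1.** Under Assumptions 1–3, for every $w$ with $\|w\|_2=1$,
$$
\big|\mathrm{Cov}(w^\top Z_A,\,Y-\bar\tau^\top Z\mid S)\big|\le\gamma\Big\{\delta+\sqrt{w^\top\Sigma^\circ w+\delta^2}\Big\}.
$$

Ordinarily $\delta$ and $\gamma$ would be sensitivity parameters. The main step in our proofs is that monotonicity forces them to be small in every compatible model.

Define the discriminations, their shares, and a linear map by
$$
\alpha_j(u)=\frac{d}{du}\operatorname{logit}p_j(u),\qquad
\rho(u)=\frac{\alpha(u)}{\|\alpha(u)\|_1},\qquad
\Delta_ut=t-\rho(u)\,\mathbf 1^\top t .
$$
The joint effect at level $u$ is $\mathbf 1^\top\tau(u)$. The local differential effects are the contrasts $x^\top\tau(u)$ with $x\in[-1,1]^K$ and $x^\top\alpha(u)=0$. Each of them equals $x^\top\Delta_u\tau(u)$. Under the Rasch model, $\rho_j=1/K$ and they include the differences $\tau_j(u)-\tau_k(u)$.

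**Theorem 1 (Identification of Differential Effects).** Under Assumptions 1–5, every compatible model satisfies
$$
\int_J\big\|\Delta_u\{\tilde\tau(u)-\tau(u)\}\big\|_1\,du\le\frac C{\sqrt K}.
$$

The kernel of $\Delta_u$ is spanned by $\alpha(u)$. The next theorem shows that this direction is indeed left open.

**Theorem 2 (Non-identification of the Joint Effect).** Under Assumptions 1–5, suppose that $Y$ is binary and $\eta\le\mu\le1-\eta$ for some $\eta>0$. Suppose also that $\mu(z,u)-\eta u$ is non-decreasing on $J$ for every $z$. Let $g\in C^2(0,1)$ vanish outside $J$, with $\|g\|_{C^2}\le c\eta$. Then some compatible model has
$$
\tilde\tau(u)=\tau(u)+g(u)\alpha(u)/K .
$$

This changes the joint effect at $u$ by an amount of order $g(u)$, whatever the value of $K$. An exclusion restriction removes the ambiguity, and no ordering of the discriminations is needed.

**Corollary 1.** Under Assumptions 1–5, suppose that the treatments in $B_3$ have zero effect in the true model and in a compatible model. Then $\int_J\|\tilde\tau(u)-\tau(u)\|_1\,du\le C/\sqrt K$.

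With constant effects, the exclusion restriction can be dropped too. Define
$$
\kappa=\int_J\int_J\|\rho(u)-\rho(u')\|_1\,du\,du' .
$$
Then $\kappa=0$ exactly when $\rho$ is constant on $J$. Integrating $\alpha$ shows that this is the two-parameter logistic model on $J$:
$$
\operatorname{logit}p_j(u)=a_j\theta(u)+b_j,\qquad a_j\ge0,\quad\theta\text{ increasing}. \tag{1}
$$

**Theorem 3 (Identification of Constant Effects).** Suppose that Assumptions 1–5 hold and the true effects are constant.

(a) If $\kappa>0$, every compatible model with constant effects satisfies
$$
\max_z\big|\tilde{\mathbb E}Y(z)-\mathbb EY(z)\big|\le\|\tilde\tau-\tau\|_1\le\frac C{\kappa\sqrt K}.
$$

(b) Suppose instead that (1) holds on $(0,1)$, and that $\theta(U)$ has a positive, continuously differentiable, log-concave density $f$ on $\mathbb R$. Put $\psi=-f'/f$. Let $Y$ be binary, with $m$ non-decreasing and $\eta\le\mu\le1-\eta$. For every $s\in[0,\eta/2]$, there is a model with constant effects
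$$
\tilde\tau=\tau-s\,a/\|a\|_1
$$
whose law of $(Y,Z)$ is within total variation distance $s\,\mathbb E\big(|\psi(\theta(U))|/\|a\|_1-1\big)_+$ of the true law.

In (b), the joint effect moves by $s$. If $f$ is the standard logistic density and $\|a\|_1\ge1$, the two laws are identical. If $f$ is standard normal and $\|a\|_1\ge cK$, their distance is $O(e^{-cK^2})$.

### 3.2 Semi-parametric Estimation of Treatment Effects

Suppose that effects are constant and that we observe $n$ independent copies of $(Y,Z)$. Put $h=K^{-1/2}$.

**Algorithm 1. (Estimator of the Effect Vector)** Carry out Steps 1–3 for $B=B_1$ and for $B=B_2$, with $A$ the complement of $B$.

- **Step 1.** Compute the score $T=|B|^{-1}\sum_{j\in B}Z_j$ and form the strata $S_i=\{6hi\le T<6h(i+1)\}$. Keep the strata that meet the range between the empirical quantiles of $T$ at levels $\underline u-1/(6L)$ and $\overline u+1/(6L)$. Discard any with fewer than four units. Split each remaining stratum into halves at random.
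- **Step 2.** From the first half of stratum $i$, compute the sample covariance $\hat\Sigma$ of $Z_A$, and set
$$
\hat d_j=\max\{\hat\Sigma_{jj},1/(2L)\},\qquad\hat\alpha_j=\hat d_j^{-1}\sum_{k\ne j}\hat\Sigma_{jk}.
$$
Let $\hat N_i$ be the orthogonal projection onto $\hat\alpha^\perp$, and let $\hat Q_i=\hat N_i\operatorname{diag}(\hat d)^{-1}$.
- **Step 3.** Using unbiased sample covariances from the second halves, form
$$
\Psi_B(t)=h\sum_i\hat Q_i\,\widehat{\mathrm{Cov}}_i(Z_A,\,Y-t^\top Z).
$$
Extend this vector by zeros on $B$.
- **Step 4.** Return a minimizer $\hat\tau$ of $\|\Psi_{B_1}(t)+\Psi_{B_2}(t)\|_2$ over $\|t\|_1\le1$.

**Theorem 4 (Rate of Estimation).**

(a) Under Assumptions 1–5, with constant effects and $\kappa>0$,
$$
\mathbb E\|\hat\tau-\tau\|_1\le\frac C{\kappa^2}\Big(\frac K{\sqrt n}+\frac1{\sqrt K}\Big).
$$

(b) Fix $J=[1/4,3/4]$, a large enough $L$ and a small enough $\kappa_0>0$. Let $\mathcal M$ be the class of models in (a) with $\kappa\ge\kappa_0$. For any $\epsilon,r>0$ there is $c_{\epsilon,r}>0$ such that, for all large $K$ and all $n\le K^r$, every estimator $\check\tau$ satisfies
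$$
\sup_{\mathcal M}\mathbb E\|\check\tau-\tau\|_1\ge c_{\epsilon,r}\min\Big\{1,\ \frac K{\sqrt n}+K^{-1/2-\epsilon}\Big\}.
$$

## 4 Case Study: the Choice of Link Function

Let $F$ be a twice continuously differentiable distribution function with $F'>0$, and suppose that
$$
\mathbb P(Z_j=1\mid\theta)=F(a_j\theta+b_j).
$$
Assume that the pairs $(a_j,b_j)$ lie in a compact subset of $(0,\infty)\times\mathbb R$. Assume also that their empirical law converges weakly to a law $\nu$ whose support contains a segment $\{a_*\}\times[b_*,b^*]$ with $b_*<b^*$. The analyst knows none of this, and assumes only Assumptions 1–4 and constant effects.

**Corollary 2.** The following are equivalent.

1. For every positive, continuously differentiable density of $\theta$, the $\ell_1$ diameter of the identified set for $\tau$ tends to zero as $K\to\infty$, uniformly over outcome models.
2. The function $\operatorname{logit}F$ is not affine.

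When they hold, the diameter is $O(K^{-1/2})$.

The probit, complementary log-log and Cauchy links therefore identify every effect in the limit. This reverses the usual role of the logistic link. In two-period panels with bounded covariates, it is the only link that guarantees identification of the slopes (Chamberlain, 2010; see Davezies et al., 2023, for longer panels). Here its linear sufficient statistic $a^\top Z$ is what allows confounding to imitate an additive effect.

## 5 Discussion: Summary and Extension

Under monotone generic bias, many additive treatments identify exactly the local differential effects. Constant effects are identified in full once the discrimination shares vary with the confounder.

The results need many treatments, and our constants are not optimized. For links close to the logistic, $\kappa$ is small and large samples will be needed. Theorem 4(b) concerns estimation, and we do not claim that $K^{-1/2}$ is the exact size of the population identified set. Confidence sets valid over all monotone models, and confounders of higher dimension, are natural next problems.

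## References

- Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78, 159–168.
- Chen, K., Zhang, J., Wang, B. and Small, D. S. (2023). A differential effect approach to partial identification of treatment effects. arXiv:2303.06332.
- Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *JRSS B* 82, 39–67.
- D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286.
- Davezies, L., D'Haultfœuille, X. and Mugnier, M. (2023). Fixed effects binary choice models with three or more periods. *Quantitative Economics* 14.
- Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Annals of Statistics* 7, 269–281.
- Douglas, J. (2001). Asymptotic identifiability of nonparametric item response models. *Psychometrika* 66, 531–540.
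- Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.
- Grayson, D. A. (1988). Two-group classification in latent trait theory: scores with monotone likelihood ratio. *Psychometrika* 53, 383–392.
- Grimmer, J., Knox, D. and Stewart, B. (2023). Naive regression requires weaker assumptions than factor models to adjust for multiple cause confounding. *JMLR* 24.
- He, Y. (2023). Extended asymptotic identifiability of nonparametric item response models. arXiv:2310.20165.
- Holland, P. W. and Rosenbaum, P. R. (1986). Conditional association and unidimensionality in monotone latent variable models. *Annals of Statistics* 14, 1523–1543.
- Kong, D., Yang, S. and Wang, L. (2022). Identifiability of causal effects with multiple causes and a binary outcome. *Biometrika* 109, 265–272.
- Miao, W., Hu, W., Ogburn, E. L. and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA* 118, 1953–1967.
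- Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.
- Rosenbaum, P. R. (2006). Differential effects and generic biases in observational studies. *Biometrika* 93, 573–586.
- Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, Y. and Blei, D. M. (2019). The blessings of multiple causes. *JASA* 114, 1574–1596.
- Zhang, J. and Lee, J. (2024). A general condition for bias attenuation by a nondifferentially mismeasured confounder. arXiv:2409.12928.
- Zheng, J., D'Amour, A. and Franks, A. (2021). Bayesian inference and partial identification in multi-treatment causal inference with unobserved confounding. arXiv:2111.07973.

# Supplementary Materials

## Appendix I: Justification of Bounds on Differential Effects

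**Proof of Proposition 1.** All moments in this proof are conditional on $S$. We have $\mathbb E[Y-\bar\tau^\top Z\mid U,Z]=\bar m+R$, where
$$
R=m(U)-\bar m+\{\tau(U)-\bar\tau\}^\top Z,\qquad\mathbb ER^2\le\gamma^2 .
$$
Write $Z=p(U)+\xi$ and $d_j=p_j(1-p_j)$. Given $(U,Z_B)$, the $\xi_j$ with $j\in A$ are independent and centered, with variances $d_j(U)$. Hence
$$
\mathrm{Cov}(w^\top\xi_A,R)=\sum_{j\in A}w_j\,\mathbb E\big[\{d_j(U)-\bar p_j(1-\bar p_j)\}\{\tau_j(U)-\bar\tau_j\}\big].
$$
This is at most $\delta\gamma$ in absolute value, because $x(1-x)$ is 1-Lipschitz on $[0,1]$. By local independence, $\mathrm{Cov}\{p_A(U)\}$ and $\mathrm{Cov}(Z_A)$ agree off the diagonal. Thus
$$
w^\top\Sigma^\circ w\le\mathrm{Var}\{w^\top p_A(U)\}\le w^\top\Sigma^\circ w+\delta^2 . \tag{2}
$$
Applying Cauchy–Schwarz to $\mathrm{Cov}\{w^\top p_A(U),R\}$ finishes the proof. ∎

From now on $K$ is large, since our upper bounds are trivial for bounded $K$. Let $J_k=[\underline u-k/(3L),\overline u+k/(3L)]$. Fix $B\in\{B_1,B_2\}$, and take $A,T,S_i,h$ as in Algorithm 1. Let $V(u)=\mathbb E[T\mid U=u]$.

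Since $|B|\ge K/4$, Hoeffding's inequality gives, in every model,
$$
\tilde{\mathbb P}\{|T-\tilde V(U)|\ge x\mid U\}\le2e^{-x^2/(2h^2)} . \tag{3}
$$
The right side is below $1/2$ at $x=2h$. In the true model, for $u_0\in J_2$ and all $u\in(0,1)$,
$$
|V(u)-V(u_0)|\ge c|u-u_0|,\qquad|p_j(u)-p_j(u_0)-p_j'(u_0)(u-u_0)|\le C(u-u_0)^2 . \tag{4}
$$
For $u\in J_3$ this is Assumption 5. For other $u$ it follows from monotonicity and boundedness.

Define $u_i$ by $V(u_i)=6h(i+\frac12)$, for those $i$ where the solution lies in $J_2$. Consecutive $u_i$ are between $6h/L$ and $6Lh$ apart. Each $u\in J$ is within $3Lh$ of some $u_i\in J_1$; call a nearest such index $i(u)$. A subscript $i$ on a moment means conditioning on $S_i$.

**Lemma 1.** For $u_0\in J_2$, we have $|\mathbb P\{T\le V(u_0)\}-u_0|\le Ch$. For $u_i\in J_2$, we have $\mathbb P(S_i)\ge ch$, and every compatible model satisfies
$$
\tilde{\mathbb P}(S_i\mid U=u)\le Ce^{-c(u-u_i)^2/h^2}.
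$$
In particular, its density of $U$ given $S_i$ is at most $Ch^{-1}e^{-c(u-u_i)^2/h^2}$.

**Proof.** Put $v_0=V(u_0)$. By (3) and (4) in the true model, $\mathbb P(|T-v_0|\le r)\le Cr$ for $r\ge h$. A compatible model gives $T$ the same law, so by (3),
$$
\tilde{\mathbb P}\{|\tilde V(U)-v_0|\le r\}\le2\,\mathbb P(|T-v_0|\le3r)\le Cr\qquad(r\ge h). \tag{5}
$$
The events $\{T\le v_0\}$ and $\{\tilde V(U)\le v_0\}$ differ only when $|T-\tilde V(U)|\ge|\tilde V(U)-v_0|$. By (3) and (5), this has probability at most
$$
2\,\tilde{\mathbb E}\,e^{-\{\tilde V(U)-v_0\}^2/(2h^2)}\le Ch .
$$
Applied to the true model, this proves the first claim. It also shows that $u^*=\tilde{\mathbb P}\{\tilde V(U)\le v_0\}$ is within $Ch$ of $u_0$.

By monotonicity, every $x$ strictly between $u^*$ and $u$ has $|\tilde V(x)-v_0|\le|\tilde V(u)-v_0|$. So (5) gives
$$
|u-u_0|\le C\{h+|\tilde V(u)-v_0|\}.
$$
Taking $u_0=u_i$ and using (3) proves the upper bound. Finally, (3) gives $\mathbb P(S_i\mid U=u)\ge1/2$ for $|u-u_i|\le h/L$, so $\mathbb P(S_i)\ge ch$. ∎

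**Lemma 2.** Every compatible model, including the true one, has the following properties for the strata with $u_i\in J_1$.

(a) $\tilde\delta_i\le Ch$.

(b) There are numbers $\tilde\omega_i$ with $\sum_i\tilde\omega_i\le C$ such that $\tilde\gamma_i\le\tilde\omega_i$, and $\|\tilde\tau(u)-\tilde{\mathbb E}_i\tilde\tau(U)\|_1\le\tilde\omega_i$ whenever $|u-u_i|\le3Lh$.

**Proof.** (a) We use the theorem of Grayson (1988). For a sum of independent Bernoulli variables whose means are non-decreasing in $u$, and for $u<u'$ and $s<s'$,
$$
\mathbb P(s\mid u)\,\mathbb P(s'\mid u')\ge\mathbb P(s'\mid u)\,\mathbb P(s\mid u').
$$
Means equal to $0$ or $1$ are covered by continuity. It follows that the law of $U$ given $S_i$ is stochastically increasing in $i$.

Let $h\le r\le1/(6L)$, and let $\Lambda$ be a large constant. Choose strata $S_+$ and $S_-$ whose points $u_\pm$ lie above and below $u_i$, at distances in $[r+\Lambda h,\ r+\Lambda h+6Lh]$. These points lie in $J_2$. The function
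$$
\phi(x)=\tilde{\mathbb P}(U>x\mid S_+)-\tilde{\mathbb P}(U>x\mid S_-)
$$
is non-negative. By Lemma 1 and the choice of $\Lambda$, it is at least $1/2$ on $[u_i-r,u_i+r]$. For $j\in A$, local independence gives
$$
\mathbb E[Z_j\mid S_+]-\mathbb E[Z_j\mid S_-]=\int\phi\,d\tilde p_j\ge\tfrac12\{\tilde p_j(u_i+r)-\tilde p_j(u_i-r)\}.
$$
The left side is observable. Computed in the true model, it is at most $Cr$, by (4) and Lemma 1. Hence
$$
\|\tilde p_A(u)-\tilde p_A(u_i)\|_\infty\le C(h+|u-u_i|)
$$
for all $u$, the case $|u-u_i|>1/(6L)$ being trivial. Lemma 1 now gives (a).

(b) We drop the tildes, and suppose that $\mu$ is non-decreasing; otherwise use $1-Y$. Put $G(u)=\mu(\mathbf 0,u)+\mu(\mathbf 1,u)\in[0,2]$. For $u<u'$, let $e_0$ and $e$ be the increments of $m$ and $\tau$. Monotonicity for every $z$ gives $\sum_j\max(-e_j,0)\le e_0$. Therefore
$$
\|e\|_1\le\mathbf 1^\top e+2e_0=G(u')-G(u),\qquad0\le e_0\le G(u')-G(u).
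$$
Both quantities in (b) are thus at most $4[\mathbb E_i\{G(U)-G(u)\}^2]^{1/2}$.

Let $|u-u_i|\le3Lh$. By Lemma 1, a point $x$ lies between $u$ and $U$ with conditional probability at most $Ce^{-c(x-u_i)^2/h^2}$. Minkowski's integral inequality gives
$$
4\big[\mathbb E_i\{G(U)-G(u)\}^2\big]^{1/2}\le C\int e^{-c(x-u_i)^2/h^2}\,dG(x)=:\omega_i .
$$
The $u_i$ are at least $6h/L$ apart, so $\sum_i\omega_i\le C$. ∎

**Lemma 3.** Let $u_i\in J_1$ and $D_i=\operatorname{diag}\{d_j(u_i):j\in A\}$. For every $t\in\mathbb R^K$ and every unit vector $w$ orthogonal to $p_A'(u_i)=D_i\alpha_A(u_i)$,
$$
\mathrm{Var}_i(t^\top Z)\le C\|t\|_2^2,\qquad w^\top\Sigma_i^\circ w\le Ch^2,
$$
$$
\big|\mathrm{Cov}_i(w^\top Z_A,t^\top Z)-w^\top D_it_A\big|\le Ch\|t\|_2 .
$$

**Proof.** We compute in the true model. By (4) and Lemma 1,
$$
\mathbb E_i\big[t^\top\{p(U)-p(u_i)\}\big]^2\le Ch^2\|t\|_1^2\le C\|t\|_2^2 .
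$$
Also $\mathbb E[(t^\top\xi)^4\mid U]\le3\|t\|_2^4$, so Cauchy–Schwarz gives
$$
\mathbb E_i(t^\top\xi)^2\le\frac{C\|t\|_2^2}{\mathbb P(S_i)}\int_0^1\mathbb P(S_i\mid U=u)^{1/2}\,du\le C\|t\|_2^2 .
$$
These two bounds prove the first claim.

The vector $w$ annihilates the linear term in (4). Hence $\mathrm{Var}_i\{w^\top p_A(U)\}\le CKh^4=Ch^2$, and (2) gives the second claim. For the third, write
$$
\mathrm{Cov}_i(w^\top Z_A,t^\top Z)=\sum_{j\in A}w_jt_j\,\mathbb E_id_j(U)+\mathrm{Cov}_i\{w^\top p_A(U),t^\top Z\}.
$$
Now use $|\mathbb E_id_j(U)-d_j(u_i)|\le Ch$ and the two variance bounds. ∎

Let $\operatorname{dist}(t,x)$ be the distance from $t$ to the line spanned by $x$. A subscript, when present, gives the norm.

**Lemma 4.** The vector $\alpha_A(u)/\|\alpha_A(u)\|_2$ is $C$-Lipschitz on $J_3$. For $u\in J$, in either the $\ell_1$ or the $\ell_2$ norm,
$$
\|\Delta_ut\|\le C\sum_{B\in\{B_1,B_2\}}\operatorname{dist}\{t_A,\alpha_A(u)\}.
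$$

**Proof.** Assumption 5 gives $0\le\alpha_j\le C$, $|\alpha_j'|\le C$ and $\|\alpha_{B_k}\|_1\ge cK$. The first claim follows.

For the two choices $A_1,A_2$ of $A$, write $t_{A_k}=s_k\alpha_{A_k}+e_k$ with $\|e_k\|$ minimal. Both sets contain $B_3$, and $\|\alpha\|\le C\|\alpha_{B_3}\|$. Hence $|s_1-s_2|\,\|\alpha\|\le C(\|e_1\|+\|e_2\|)$, and $e=t-s_1\alpha$ obeys a bound of the same form. Finally, $\Delta_ut=e-\rho\mathbf 1^\top e$, with $\|\rho\|_1=1$ and $\|\rho\|_2\le Ch$. So $\|\Delta_ut\|\le C\|e\|$. ∎

**Proof of Theorem 1.** Put $t(u)=\tilde\tau(u)-\tau(u)$ and $t^i=\tilde{\mathbb E}_i\tilde\tau(U)-\mathbb E_i\tau(U)$. Let $\Omega(u)$ be the sum of $\omega_{i(u)}+\tilde\omega_{i(u)}$ over the two choices of $B$. By Lemma 2, with $i=i(u)$,
$$
\Omega\le C,\qquad\int_J\Omega(u)\,du\le Ch,\qquad\|t(u)-t^i\|_1\le\Omega(u).
$$

Take $w$ as in Lemma 3. Apply Proposition 1 to both models and subtract. Lemmas 2 and 3 give $|\mathrm{Cov}_i(w^\top Z_A,Z^\top t^i)|\le Ch\,\Omega(u)$, and therefore
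$$
|w^\top D_it_A^i|\le Ch\{\Omega(u)+\|t^i\|_2\}.
$$
The supremum of the left side over $w$ is $\operatorname{dist}_2\{D_it^i_A,D_i\alpha_A(u_i)\}$. Since $\|D_i^{-1}\|\le2L$, the first claim of Lemma 4 yields
$$
\operatorname{dist}_2\{t_A^i,\alpha_A(u)\}\le Ch\{\Omega(u)+\|t^i\|_2\}. \tag{6}
$$

We use (6) twice. First, its right side is at most $Ch$. The projection of $t_A^i$ on $\alpha_A(u)$ has length at most $Ch\|t^i\|_1\le Ch$. So $\|t_A^i\|_2\le Ch$, and $\|t_A(u)\|_2\le Ch+\Omega(u)$. The two sets $A$ cover all treatments. Hence $\|t(u)\|_2$, and then $\|t^i\|_2$, are at most $C\{h+\Omega(u)\}$.

Second, substitute this bound into (6) and use $\|\cdot\|_1\le h^{-1}\|\cdot\|_2$. The result is
$$
\operatorname{dist}_1\{t_A(u),\alpha_A(u)\}\le C\{h+\Omega(u)\}.
$$
Apply Lemma 4 and integrate over $J$. ∎

**Proof of Corollary 1.** Here $t_{B_3}(u)=0$, so $\|\Delta_ut(u)\|_1\ge\|\rho_{B_3}(u)\|_1\,|\mathbf 1^\top t(u)|\ge c\,|\mathbf 1^\top t(u)|$. Thus $\|t(u)\|_1\le C\|\Delta_ut(u)\|_1$, and Theorem 1 applies. ∎

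## Appendix II: Justification of Results on Joint Effects

Write $P(z\mid u)=\mathbb P(Z=z\mid U=u)$. Any function $\tilde\mu$ with values in $[0,1]$ is realized by $Y(z)=1\{W\le\tilde\mu(z,U)\}$, where $W$ is uniform and independent of $(U,Z)$. If the propensities are unchanged, the observed law depends on $\tilde\mu$ only through the integrals $\int\tilde\mu(z,u)P(z\mid u)\,du$.

**Proof of Theorem 2.** Set
$$
\tilde\mu(z,u)=\mu(z,u)+K^{-1}\big[g'(u)+g(u)\,\alpha(u)^\top\{z-p(u)\}\big].
$$
The added term, multiplied by $P(z\mid u)$, equals $K^{-1}\partial_u\{g(u)P(z\mid u)\}$. This integrates to zero. The added term and its derivative are bounded by $C\|g\|_{C^2}\le\eta$. So $\tilde\mu$ is monotone, lies in $[0,1]$, and has the stated effects. ∎

**Proof of Theorem 3.** (a) For a fixed vector $t$, we have $\{\rho(u)-\rho(u')\}\mathbf 1^\top t=\Delta_{u'}t-\Delta_ut$. Hence
$$
\kappa\,|\mathbf 1^\top t|\le2\int_J\|\Delta_ut\|_1\,du .
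$$
Now $t=\Delta_ut+\rho(u)\mathbf 1^\top t$, with $\kappa\le2$ and $\|\rho\|_2\le Ch$. So in either the $\ell_1$ or the $\ell_2$ norm,
$$
\kappa\|t\|\le C\int_J\|\Delta_ut\|\,du . \tag{7}
$$
Theorem 1 then bounds $\|\tilde\tau-\tau\|_1$. The bound on means follows from $\mathbb EY(z)=\mathbb EY+\tau^\top(z-\mathbb EZ)$.

(b) We work on the scale of $\theta$ and integrate by parts, as Diaconis and Ylvisaker (1979) do to obtain linear posterior means. Under (1),
$$
\partial_\theta\{f(\theta)P(z\mid\theta)\}=-\big[a^\top\{p(\theta)-z\}+\psi(\theta)\big]f(\theta)P(z\mid\theta).
$$
The right side integrates to zero, because $f$ vanishes at $\pm\infty$. Let $\psi_0$ be $\psi$ truncated to $[-\|a\|_1,\|a\|_1]$, and set
$$
\tilde\mu=\mu+\frac s{\|a\|_1}\big[a^\top\{p(\theta)-z\}+\psi_0(\theta)\big].
$$
The added term is non-decreasing in $\theta$ and at most $2s\le\eta$ in absolute value. It therefore defines a model with the stated effects. The total variation distance between the observed laws is
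$$
\frac s{\|a\|_1}\sum_z\Big|\int(\psi_0-\psi)\,P(z\mid\theta)f(\theta)\,d\theta\Big|\le\frac s{\|a\|_1}\,\mathbb E|\psi_0-\psi|,
$$
which is the stated bound. ∎

**Proof of Corollary 2.** On every compact interval $J\subset(0,1)$, Assumption 5 holds with $L$ independent of $K$. Let $\lambda=(\operatorname{logit}F)'$ and
$$
k_\theta(a,b)=\frac{a\lambda(a\theta+b)}{\int a\lambda(a\theta+b)\,d\nu}.
$$
Weak convergence and dominated convergence give
$$
\kappa\to\int_J\int_J\|k_{\theta(u)}-k_{\theta(u')}\|_{L^1(\nu)}\,du\,du' .
$$
If this limit is positive for some $J$, Theorem 3(a) gives diameter $O(K^{-1/2})$.

Otherwise, by continuity, $k_\theta$ does not depend on $\theta$ on the support of $\nu$. Then $\lambda(a_*\theta+b)/\lambda(a_*\theta+b_*)$ is free of $\theta$ for $b\in[b_*,b^*]$. Differentiating its logarithm in $b$ shows that $(\log\lambda)'$ is constant. The constant is zero, because $\operatorname{logit}F$ is unbounded in both directions. So $\operatorname{logit}F$ is affine.

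Conversely, suppose that $\operatorname{logit}F$ is affine. Apply Theorem 3(b) with the standard logistic density and $\mu\equiv1/2$. The diameter is then at least $1/4$ for all large $K$. ∎

## Appendix III: Properties of the Estimator

**Proof of Theorem 4(a).** Put $\varepsilon=h+K/\sqrt n$. The loss is at most 2, so we may assume $\varepsilon\le c\kappa^2$.

*The design.* For each $B$, consider the event that:

- the kept strata include every $i(u)$ with $u\in J$;
- every kept stratum has $u_i\in J_1$;
- every kept stratum contains at least $cnh$ units.

By Lemma 1, Chebyshev's inequality and a union bound over $O(1/h)$ strata, this event fails with probability at most $CK/n$. Failure contributes at most $C\varepsilon$ to the risk, so we work on the event. We bound the terms for each $B$ separately, conditionally on its stratum labels. The units in stratum $i$ are then independent draws from the law given $S_i$.

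*First halves.* Let $N_i$ be the orthogonal projection onto $\alpha_A(u_i)^\perp$, and let $Q_i=N_iD_i^{-1}$. By (4) and Lemma 1, $\Sigma_{jj}=d_j(u_i)+O(h)$. For $k\ne j$,
$$
\Sigma_{jk}=p_j'(u_i)p_k'(u_i)\,\mathrm{Var}_i(U)+O(h^3).
$$
Therefore
$$
\sum_{k\ne j}\Sigma_{jk}=s_ip_j'(u_i)+O(h),\qquad s_i=\mathrm{Var}_i(U)\sum_{k\in A}p_k'(u_i).
$$
Here $c\le s_i\le C$. The lower bound holds because a density bounded by $C/h$ has variance at least $ch^2$.

The sample covariance, from $M\ge2$ units, of a bounded variable and a variable of variance $v$ has variance at most $Cv/M$. With Lemma 3, this gives
$$
\mathrm{Var}(\hat\Sigma_{jj})\le\frac C{nh},\qquad\mathrm{Var}\Big(\sum_{k\ne j}\hat\Sigma_{jk}\Big)\le\frac{CK}{nh}.
$$
Since $K/(nh)\le\varepsilon^2$, it follows that
$$
\mathbb E\max_j|\hat d_j-d_j(u_i)|\le C\varepsilon,\qquad\mathbb E\|\hat\alpha-s_i\alpha_A(u_i)\|_2\le C\sqrt K\,\varepsilon .
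$$
As $\|s_i\alpha_A(u_i)\|_2\ge c\sqrt K$, we obtain, in operator norm,
$$
\mathbb E\|\hat Q_i-Q_i\|\le C\varepsilon,\qquad\|\hat Q_i\|\le2L. \tag{8}
$$

*Second halves.* Let $r_i=\mathrm{Cov}_i(Z_A,Y-\tau^\top Z)=\mathrm{Cov}_i\{Z_A,m(U)\}$ and $M_i=\mathrm{Cov}_i(Z_A,Z)$. Every vector $Q_i^\top x$ is orthogonal to $p_A'(u_i)$. Proposition 1 and Lemmas 2 and 3 thus give
$$
\|r_i\|_2\le C\omega_i,\quad\|Q_ir_i\|_2\le Ch\omega_i,\quad\|M_i\|\le C,\quad\|Q_iM_it-N_it_A\|_2\le Ch\|t\|_2 . \tag{9}
$$

Write $\Psi=\Psi_{B_1}+\Psi_{B_2}$, and define $\hat H$ by $\Psi(t)=\Psi(\tau)-\hat H(t-\tau)$. Let $H=h\sum_B\sum_iN_i$, with each $N_i$ extended by zeros.

Given the first halves, the remaining sample covariances are unbiased and independent across strata. Each entry has variance at most $C/(nh)$. They add noise of mean square at most $CK/n$ to $\Psi(\tau)$, and at most $CK^2/n$ to $\hat H$ in Frobenius norm. Combining this with (8), (9) and $\sum_i\omega_i\le C$ gives
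$$
\mathbb E\|\Psi(\tau)\|_2\le Ch\varepsilon,\qquad\mathbb E\|\hat H-H\|\le C\varepsilon . \tag{10}
$$

*Conclusion.* By (7) and Lemma 4,
$$
\kappa^2\|t\|_2^2\le C\sum_B\int_J\operatorname{dist}_2\{t_A,\alpha_A(u)\}^2\,du\le C\,t^\top Ht+Ch^2\|t\|_2^2 .
$$
So the least eigenvalue of $H$ is at least $c\kappa^2$. By (10) and Markov's inequality, $\|\hat H-H\|$ exceeds half this bound with probability at most $C\varepsilon/\kappa^2$. Outside that event,
$$
c\kappa^2\|\hat\tau-\tau\|_2\le\|\hat H(\hat\tau-\tau)\|_2\le2\|\Psi(\tau)\|_2 ,
$$
because $\|\Psi(\hat\tau)\|_2\le\|\Psi(\tau)\|_2$. Multiply by $\sqrt K$ and apply (10). ∎

## Appendix IV: Lower Bound on the Risk

**Proof of Theorem 4(b).** We use Assouad's lemma and the two-point method (Tsybakov, 2009, Chapter 2).

*The propensities.* Let $g_j(u)=u$ for odd $j$ and $g_j(u)=u+u^2$ for even $j$. Let $v(x)=e^{-1/\{x(1-x)\}}$ on $(0,1)$, extended smoothly with period one. Put
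$$
q=1/\lceil K^{1/2+\epsilon/3}\rceil,\qquad\operatorname{logit}p_j(u)=g_j(u)+q^2v(u/q).
$$
For large $K$, these propensities are increasing and satisfy Assumption 5 with an absolute constant $L$. The odd treatments have total share $1/(2+2u)+o(1)$, so $\kappa\ge\kappa_0$. Outcomes will be binary.

*The sampling term.* Take $m\equiv1/2$ and $\tau\in\{-\sigma,\sigma\}^K$, where $\sigma=c\min(1/K,n^{-1/2})$. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $Cn\sigma^2$. Assouad's lemma gives risk at least $cK\sigma$, which is of order $\min(1,K/\sqrt n)$.

*The confounding term.* We match moments on each period of $v$. Fix an integer $N>3(r+1)/\epsilon$. The functions $x^kv(x)^l$ are linearly independent on $(0,1)$, since they have different orders as $x\downarrow0$. So there is $\varphi\in C_c^\infty(0,1)$ such that the functional
$$
\mathcal L\Phi=\int_0^1\big\{\partial_y\Phi(x,v(x))-\varphi(x)\Phi(x,v(x))\big\}\,dx
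$$
vanishes on all polynomials $\Phi(x,y)$ of degree at most $N$. Extend $\varphi$ with period one. With $\sigma=c_Nq^3$, define
$$
\mu_0(z,u)=\tfrac14+\tfrac u2,\qquad\mu_1(z,u)=\mu_0(z,u)+\sigma\big[\mathbf 1^\top\{z-p(u)\}-q^{-2}\varphi(u/q)\big].
$$
For small $c_N$ and large $K$, both functions are increasing in $u$ and lie in $[0,1]$. Their effect vectors are $0$ and $\sigma\mathbf 1$. The $\ell_1$ distance between these is $K\sigma$, which is of order $K^{-1/2-\epsilon}$.

It remains to compare the observed laws. Consider a period $[u_0,u_0+q]$. Let $\Phi_z(x,y)$ be the probability of $z$ for independent treatments with log odds $g_j(u_0+qx)+q^2y$. At $y=v(x)$ and $u=u_0+qx$,
$$
\partial_y\Phi_z=q^2\,\mathbf 1^\top\{z-p(u)\}\,\Phi_z .
$$
So this period contributes $\sigma q^{-1}\mathcal L\Phi_z$ to the difference in $\mathbb P(Y=1,Z=z)$.

Put $R=h/q\ge K^{\epsilon/3}$. For complex $x,y$ with $|x|,|y|\le R$, each success probability $\pi_j$ is analytic. Its real part lies in $[0.1,0.9]$ and its imaginary part is $O(h)$. Therefore
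$$
\sum_z|\Phi_z(x,y)|=\prod_j\big(|\pi_j|+|1-\pi_j|\big)\le(1+Ch^2)^K\le C .
$$
By Cauchy's formula, the coefficient of $x^ky^l$ in $(\Phi_z)_z$ has $\ell_1$ norm at most $CR^{-k-l}$. Also $|\mathcal L(x^ky^l)|\le l+\|\varphi\|_\infty$, and this functional vanishes when $k+l\le N$. Thus $\sum_z|\mathcal L\Phi_z|\le C_NR^{-N}$.

Summing over the $1/q$ periods, the two observed laws differ in total variation by at most
$$
C_N\,\sigma q^{-2}R^{-N}\le C_NK^{-r-1}.
$$
For $n\le K^r$ and large $K$, the laws of the two samples therefore differ by at most $1/2$. The two-point method gives risk at least $K\sigma/4$. Combining the two lower bounds proves the claim. ∎
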